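# Convergence and Certification: Exact Thresholds for Q-Learning in Interference Games on Dense Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for multi-agent Q-learning on random networks require an exploration rate that grows with the expected degree. We ask how far such guarantees can be improved, and answer this for the continuous-time dynamics of a two-action interference game. On the Erdős–Rényi network with $N$ agents and fixed edge probability $p$, the spectral-radius guarantee requires a rate of order $N$. We prove that the true threshold for convergence to a unique equilibrium is an explicit constant, which decreases with $p$. Deleting the edges inside one community of $N^\kappa$ agents, $0<\kappa<1$, raises the threshold to order $N^\kappa/\ln N$, and we find its leading constant. We then study sufficient conditions that are valid on every network, evaluated at $p=1/2$. Those preserved under edge deletion require a rate of order $N$. Assuming the planted clique conjecture, those checkable in polynomial time cannot improve the exponent $1/2$, which an eigenvalue test attains. In a one-sided version of the game, a rate of order $\ln^2N$ suffices, yet the same conditional barrier applies even to certifying that almost every trajectory converges.

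## 1 Introduction

Independent learners in a game may settle on different equilibria from different starting points, or may never settle. Exploration removes both problems, at the price of making the agents less responsive to their payoffs. It is therefore important to know how much exploration a large system needs.

The evidence so far suggests that this amount grows with connectivity (Sanders et al., 2018; Hussain et al., 2024). Leonte et al. (2025) prove that Q-Learning Dynamics converges to a unique equilibrium when the exploration rate satisfies
$$T>\delta_I\,\rho(G). \tag{1}$$
Here $\rho(G)$ is the spectral radius of the network, and $\delta_I=\|A+B^\top\|_2$ for the bimatrix game $(A,B)$ played on each edge. They then bound $\rho(G)$ in the Erdős–Rényi (ER) and Stochastic Block (SB) models. On dense networks, (1) requires $T$ of order $N$.

Condition (1) has two useful features. It can be checked efficiently on a given network, and it stays true when edges are removed. This raises the following question:

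> *How far is such a guarantee from the true threshold, and how much of the gap can any guarantee with these features close?*

**Model.** Each agent is either active or idle, and a cost arises whenever two neighbours are both active, as with transmitters sharing a channel. In the *mutual* game both neighbours pay. In the *one-sided* game a designated endpoint of the edge pays. With no reward for being active, both games satisfy the assumptions of Leonte et al., so any improvement of their result has to cover them.

**Contributions.** For the mutual game with no reward, on the ER network with $p=1/2$, we obtain three different answers.

| Requirement | Exploration rate needed |
|---|---|
| A guarantee preserved under edge deletion | $\Theta(N)$ |
| A guarantee checkable in polynomial time | $O(\sqrt N)$, with optimal exponent under the planted clique conjecture |
| Convergence to a unique equilibrium | threshold $1/(2\ln(1+\sqrt2))\approx0.567$ |

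Theorem 1 gives the exact threshold for every fixed edge probability and every fixed nonnegative reward. Theorem 2 gives it for an SB network with one small edgeless community. Theorem 3 proves the first two rows of the table. Theorem 4 extends the conditional barrier from multiple equilibria to persistent non-convergence, using the one-sided game. All proofs are in the Appendix.

### 1.1 Related Work

Guarantees for Q-learning in networks usually come from monotonicity of the entropy-regularised game (Melo, 2022; Hussain et al., 2024; Leonte et al., 2025). Bramoullé et al. (2014) showed that, for strategic substitutes, the relevant quantity is the lowest eigenvalue of the network. Wang (2026) gives the sharp constants in spectral conditions for logit fixed points. For our mutual game, this line of work yields the condition $T>|\lambda_{\min}(G)|/4$, which requires $T$ of order $\sqrt N$ on a dense ER network. Theorem 1 holds far below this scale, where the regularised game is not monotone.

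The link between equilibria and independent sets is classical. It appears in public goods games (Bramoullé and Kranton, 2007; Dall'Asta et al., 2009) and, for cliques, in replicator methods (Bomze, 1997). Our lower bounds use this link. The main work in Theorem 1 is the converse: once independent sets cannot sustain an equilibrium, there is no second equilibrium of any kind.

Planted clique hardness is known for finding approximate Nash equilibria with additional properties in two-player games with many actions (Hazan and Krauthgamer, 2011; Austrin et al., 2013). Deciding stability of polynomial vector fields is NP-hard in the worst case (Ahmadi and Parrilo, 2013). Our results instead concern a fixed two-action game on a typical network. The method of ruling out certificates by planting an undetectable obstruction comes from work on restricted isometries and graph colouring (Koiran and Zouzias, 2014; Wang et al., 2016; Bandeira et al., 2021). Our change of edge distributions is a simple case of the technique of Brennan et al. (2018). The oscillator that we plant is the three-stage inhibitory loop of Elowitz and Leibler (2000).

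## 2 Background

**Game Model.** Let $G$ be the adjacency matrix of a simple undirected network on $N$ agents, and let $x_k$ be the probability that agent $k$ is active. Payoffs are
$$u_k(x)=x_k\big(b-(Hx)_k\big),$$
where $b\ge0$ is a fixed reward for being active.

- In the **mutual game**, $H=G$. For $b=0$, every edge carries the bimatrix game $A=B=\operatorname{diag}(-1,0)$. For $0<b<1$, the pure Nash equilibria are the maximal independent sets.
- In the **one-sided game**, $b=0$ and every edge carries $A=\operatorname{diag}(-2,0)$, $B=0$. We set $H_{kl}=2$ if $kl$ is an edge on which $k$ has role $A$, and $H_{kl}=0$ otherwise.

In both games $H+H^\top=2G$, and both edge games have $\delta_I=2$.

**Solution Concepts.** Let $\sigma(y)=1/(1+e^{-y})$, applied entrywise to vectors. All agents use the same exploration rate $T>0$. A *Quantal Response Equilibrium* (QRE) is a solution of
$$x=\sigma\big((b\mathbf 1-Hx)/T\big).$$
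One exists by Brouwer's theorem.

**Q-Learning Dynamics.** With two actions, the dynamics of Sato and Crutchfield (2003) is
$$\dot x_k=x_k(1-x_k)\Big(b-(Hx)_k-T\ln\frac{x_k}{1-x_k}\Big),\qquad x\in(0,1)^N.$$
Writing $x=\sigma(y)$ and rescaling time gives
$$\dot y=-y+\big(b\mathbf 1-H\sigma(y)\big)/T. \tag{QLD}$$
Its rest points are the QREs.

**Definition 1.** (QLD) is *globally convergent* if there is a unique QRE and every trajectory in $(0,1)^N$ converges to it.

**Additional Notation.** We write $L=\ln N$ and $\bar p=1-p$. The number of neighbours of $l$ in a set $S$ is $d_S(l)$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. An event holds *whp* if its probability tends to one as $N\to\infty$. Constants may depend on the fixed parameters of a statement, but not on $N$. In the proofs, $N$ is always sufficiently large.

## 3 Exact Thresholds for Q-Learning in Graphs

We first show that polylogarithmic exploration suffices in both games. We then find the exact threshold of the mutual game in the two network models. Throughout, $p\in(0,1)$ is fixed, and $G(N,p)$ denotes the ER model, in which edges are present independently with probability $p$.

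**Lemma 1.** Let $G\sim G(N,p)$, $W=G-p\mathbf 1\mathbf 1^\top$ and $\Lambda=28\sqrt L$. Whp, $\|W\|_2\le7\sqrt N$ and
$$|u^\top Wv|\le\Lambda\big(\|u\|_1\|v\|_2+\|u\|_2\|v\|_1\big)\quad\text{for all }u,v\in\mathbb R^N. \tag{2}$$

**Lemma 2.** There is a constant $C_0=C_0(p,b)$ with the following property. If $N$ is large and (2) holds, then (QLD) is globally convergent for every $T\ge C_0L^2$. This applies to the mutual game, and to the one-sided game with any assignment of roles.

**Discussion.** At equilibrium the agents suppress one another, so their total activity is only $O(TL)$. This limits how far activity can fall below its equilibrium value. Inequality (2) exploits that limit through the $\ell_1$ norm, which a spectral bound cannot do.

**Erdős–Rényi.** The function $\lambda(T)=\sigma(b/T)/T$ decreases continuously from $\infty$ to $0$. Define $T^{ER}$ by
$$\lambda(T^{ER})=\lambda_*:=\ln\Big(1+\frac1{\sqrt{1-p}}\Big).$$
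For $b=0$ this gives $T^{ER}=1/(2\lambda_*)$.

**Theorem 1.** Fix $p\in(0,1)$ and $b\ge0$, and consider the mutual game on $G(N,p)$.

(a) For every fixed $T_0>T^{ER}$, whp (QLD) is globally convergent for all $T\ge T_0$.

(b) For every fixed $T\in(0,T^{ER})$, there is $c>0$ such that whp there are at least $e^{cL^2}$ asymptotically stable QREs.

*Remark.* The constant has a simple interpretation. The largest independent sets have about $s_*=2L/\ln(1/\bar p)$ agents. If such a set plays as though it faced no interference, the expected total activity of everyone else is of order $N(\bar p+pe^{-\lambda})^{s_*}$. This tends to zero exactly when $\lambda>\lambda_*$.

**Stochastic Block Model.** Take two communities, of sizes $m=\lfloor N^\kappa\rfloor$ and $N-m$. The first has no internal edges, and every other pair is joined independently with probability $p$. Put
$$T^{SB}=\frac{pm}{2\ln(N/m)}.$$

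**Theorem 2.** Fix $p,\kappa,\varepsilon\in(0,1)$ and $b\ge0$, and consider the mutual game on this network. Whp both of the following hold.

(a) (QLD) is globally convergent for all $T\ge(1+\varepsilon)T^{SB}$.

(b) There are at least two asymptotically stable QREs for every $T\in[1,(1-\varepsilon)T^{SB}]$.

**Implications for network design.** In the mutual game, expected degree does not determine the threshold. For fixed $p$ the degree grows linearly with $N$ while the threshold stays bounded, and a larger $p$ lowers it. Conversely, the network of Theorem 2 is obtained from an ER network by deleting a vanishing fraction of each agent's edges. This deletion raises the threshold by a power of $N$.

## 4 Certifying Convergence

Theorem 1 describes a typical network. A designer may want a guarantee for the particular network at hand.

**Definition 2.** A *criterion* is a condition on $(G,T)$ which, on every network $G$, implies global convergence in the mutual game with $b=0$. It is *deletion-closed* if it remains true when edges are removed.

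Condition (1) is a deletion-closed criterion. The next assumption is used only in Theorems 3(c) and 4(b); see Brennan et al. (2018) for background.

**Assumption 1 (Planted clique conjecture).** Fix $\kappa\in(0,1/2)$. Compare $G(N,1/2)$ with the same model after a uniformly random set of $\lfloor N^\kappa\rfloor$ vertices has been made into a clique. The acceptance probabilities of any randomised polynomial-time algorithm on these two distributions differ by $o(1)$.

**Theorem 3.** Let $G\sim G(N,1/2)$.

(a) Whp, every deletion-closed criterion fails for all $T\le N/200$.

(b) The condition $G+4TI\succ0$ is a criterion, decidable in polynomial time for rational $T$. Whp it holds for all $T\ge2\sqrt N$.

(c) Let $T=\lceil N^\tau\rceil$ for a fixed rational $\tau\in[0,1/2)$. Under Assumption 1, every criterion decidable in polynomial time holds with probability $o(1)$.

Part (a) shows that (1) is optimal among deletion-closed criteria, up to a constant factor. Part (b) is the known lowest-eigenvalue condition, included for comparison. Throughout the range of (c), global convergence holds whp by Theorem 1.

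The mutual game has a potential, so the obstruction behind Theorem 3 is a second equilibrium. In the one-sided game the obstruction can be persistent motion.

**Theorem 4.** Consider the one-sided game on $G(N,1/2)$, with roles assigned by independent fair coins.

(a) Whp, (QLD) is globally convergent for all $T\ge C_0L^2$.

(b) Let $T=\lceil N^\tau\rceil$ for a fixed rational $\tau\in(0,1/2)$. Consider any condition on $(H,T)$ that is decidable in polynomial time and implies, on every instance, that Lebesgue-almost every trajectory converges. Under Assumption 1, this condition holds with probability $o(1)$.

## 5 Conclusion

For an interference game on dense random networks, we found the exact exploration rate at which Q-Learning Dynamics becomes globally convergent. In the ER model it is smaller than the spectral-radius guarantee by a factor of order $N$. At $p=1/2$, deletion-closed guarantees can recover only a constant factor of this gap. Efficient guarantees can reach order $\sqrt N$, and under the planted clique conjecture they cannot reach a smaller power of $N$.

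**Future Work.** Our results are asymptotic, assume a fixed edge probability, and concern continuous time. We have not treated $p\to0$ or the discrete update. The payoffs are also special, since the edges give no net gain from activity when the neighbours are idle. We do not know whether a polynomial gap between convergence and certification occurs for an open set of edge games.

# Appendix

- Appendix A collects deterministic facts about (QLD).
- Appendix B proves Lemmas 1 and 2.
- Appendices C and D prove Theorems 1 and 2.
- Appendix E proves Theorems 3 and 4.

We use Hoeffding's inequality and the following Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables with $\mathbb EX=\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$, and $\Pr(|X-\mu|\ge\eta\mu)\le2e^{-\eta^2\mu/3}$ for $0<\eta<1$.

## A Lyapunov Functions and Localised Equilibria

**Relative entropy.** We use the Lyapunov function of Leonardos et al. (2021). Fix a QRE $x^*=\sigma(y^*)$, and let $V=\sum_k\mathrm{KL}(x_k^*\|x_k)$ be the sum of the Bernoulli relative entropies. As a function of $y$, it has compact sublevel sets and gradient $\Delta=x-x^*$. Put $J=\Delta^\top(y-y^*)$. Since $H+H^\top=2G$,
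$$\dot V=-J-\Delta^\top G\Delta/T. \tag{3}$$
In particular, if $x$ is also a QRE, then $TJ=-\Delta^\top G\Delta$.

The derivative of $\sigma^{-1}$ at $t$ is at least $\max\{4,1/t\}$. Let $\hat x_k=\max\{x_k,x_k^*\}$. Then $J\ge4\|\Delta\|_2^2$ and $J\ge\sum_k\Delta_k^2/\hat x_k$. With Cauchy–Schwarz, this gives, for every set $U$,
$$\|\Delta\|_2^2\le J\min\{\tfrac14,\|\hat x\|_\infty\},\qquad \|\Delta_U\|_1^2\le J\,\|\hat x_U\|_1. \tag{4}$$

**Potential.** In the mutual game, let
$$\Phi=\tfrac12x^\top Gx-b\mathbf 1^\top x+T\sum_k\big[x_k\ln x_k+(1-x_k)\ln(1-x_k)\big].$$
Then $\dot\Phi=-T\sum_k\sigma'(y_k)\dot y_k^2$, and forward trajectories are bounded in $y$. By LaSalle's principle, every limit point is a QRE. So in the mutual game, *uniqueness of the QRE implies global convergence*.

**Linearisation.** In both games, the Jacobian of (QLD) is similar to $-I-P$, where
$$P=D^{1/2}HD^{1/2}/T,\qquad D=\operatorname{diag}\big(x_k(1-x_k)\big). \tag{5}$$

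**Rescaled equilibria.** In the mutual game, put $w=x/T$ and $h=Gw$. The QRE equation becomes $w_k=f(h_k)$, where $f(t)=\sigma(b/T-t)/T$. Write $\lambda=\lambda(T)=f(0)$ and $K=1+e^{b/T}$. We have $-1\le(\ln f)'<0$ and
$$\lambda e^{-t}\le f(t)\le\lambda\min\{1,Ke^{-t}\}\qquad(t\ge0). \tag{6}$$
Note that $K$ is bounded when $T$ is bounded away from zero.

**Lemma 3.** In the mutual game, let $S$ be an independent set, let $0<\eta<1$, and put
$$\mu=K\lambda\sum_{l\notin S}e^{-(1-\eta)\lambda d_S(l)}.$$
If $\mu\le\eta$, there is a QRE with $w_k\ge(1-\eta)\lambda$ on $S$ and $\|w_{S^c}\|_1\le\mu$. If also $2\lambda|S|\mu+\mu^2<1$, this QRE is asymptotically stable.

*Proof.* Consider the compact convex set of $w\ge0$ with $(1-\eta)\lambda\le w_k\le\lambda$ on $S$ and $\|w_{S^c}\|_1\le\mu$. For such $w$ and $k\in S$, independence gives $h_k\le\mu$. Hence $\lambda\ge f(h_k)\ge\lambda e^{-\mu}\ge(1-\eta)\lambda$. For $l\notin S$ we have $h_l\ge(1-\eta)\lambda d_S(l)$, so $\sum_{l\notin S}f(h_l)\le\mu$ by (6).

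Thus $w\mapsto f(Gw)$ preserves the set, and Brouwer's theorem gives a QRE in it. At that QRE,
$$\|P\|_F^2\le\sum_{k,l}G_{kl}w_kw_l\le2\lambda|S|\mu+\mu^2.$$
Stability follows from (5). ∎

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The matrix $W_0=W+pI$ is centred. For unit vectors $u,v$,
$$u^\top W_0v=\sum_{k<l}(G_{kl}-p)(u_kv_l+u_lv_k),$$
and the squared coefficients sum to at most $2$. Hoeffding's inequality gives $\Pr(|u^\top W_0v|>t)\le2e^{-t^2}$.

The unit sphere of $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. The norm of an $s\times s$ matrix is at most twice the largest absolute value of its bilinear form on this net. Take $t=3\sqrt{sL}$ and note that $\sum_{s\ge1}2(9N)^{2s}e^{-9sL}=o(1)$. So whp, for all $s$, every $s\times s$ submatrix of $W$ has norm at most $7\sqrt{sL}$. The same argument for the whole matrix, with $t=3\sqrt N$, gives $\|W\|_2\le7\sqrt N$.

To pass to all vectors, we use the block decomposition of Candès et al. (2006). Let $u,v$ be unit vectors and $s=\lceil\max\{\|u\|_1,\|v\|_1\}^2\rceil\le N$. Sort the entries of $u$ by decreasing magnitude and split them into blocks $u^{(j)}$ of size $s$, the last possibly smaller. Since $\|u^{(j+1)}\|_2\le\|u^{(j)}\|_1/\sqrt s$, we have $\sum_j\|u^{(j)}\|_2\le2$. The same holds for $v$. Therefore
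$$|u^\top Wv|\le28\sqrt{sL}\le\Lambda(\|u\|_1+\|v\|_1).$$
Homogeneity gives (2). ∎

We will repeatedly use two consequences of (2).

**Lemma 4.** Suppose that (2) holds.

(i) If $t>0$ and $t\ge2\Lambda\|z\|_2$, then $|(Gz)_l-p\mathbf 1^\top z|\le t$ for all but at most $4\Lambda^2\|z\|_1^2/t^2$ agents $l$.

(ii) For each $T_0>0$ there is a constant $C_1$ such that, for $T\ge T_0$, any $x\in[0,1]^N$ with
$$x^\top Gx\le\sum_kx_k\big(b+T\ln(1/x_k)\big) \tag{7}$$
satisfies $\|x\|_1\le C_1TL$. Every QRE of either game satisfies (7).

*Proof.* (i) Let $E$ be the exceptional set. Let $u$ equal the sign of $Wz$ on $E$ and zero elsewhere. By (2),
$$t|E|\le\Lambda|E|\,\|z\|_2+\Lambda\sqrt{|E|}\,\|z\|_1.$$
The first term on the right is at most $t|E|/2$, which gives the claim.

(ii) Let $X=\|x\|_1$. We may assume $X\ge1$. By Jensen's inequality, the right side of (7) is at most $X(b+TL)$. By (2) and $\|x\|_2^2\le X$, the left side is at least $pX^2-2\Lambda X^{3/2}$. Hence
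$$X\le2(b+TL)/p+4\Lambda^2/p^2\le C_1TL.$$
At a QRE, $(Hx)_k\le b+T\ln(1/x_k)$. Multiplying by $x_k$ and summing gives (7). ∎

*Proof of Lemma 2.* Fix a QRE $x^*$ and any state $x$. Let $a=|\mathbf 1^\top\Delta|$ and $U=\{k:\Delta_k<0\}$. On $U$ we have $\hat x=x^*$, so (4) gives
$$\|\Delta\|_1\le a+2\|\Delta_U\|_1\le a+2\sqrt{J\|x^*\|_1}.$$
Using (2) and $\|\Delta\|_2\le\sqrt J/2$,
$$-\Delta^\top G\Delta\le-pa^2+\Lambda\sqrt J\Big(a+2\sqrt{J\|x^*\|_1}\Big)\le\Big(\frac{\Lambda^2}{4p}+2\Lambda\sqrt{\|x^*\|_1}\Big)J.$$
By Lemma 4(ii), the last bracket is $O(L\sqrt T)$ for $T\ge1$. It is at most $T/2$ when $T\ge C_0L^2$ and $C_0$ is large. Then (3) gives $\dot V\le-J/2$. Since $J>0$ for $x\ne x^*$, global convergence follows. ∎

## C Proof of Theorem 1

Put $s_*=2L/\ln(1/\bar p)$ and $\theta(\lambda)=\bar p+pe^{-\lambda}$. For a fixed set $S$ and $l\notin S$, we have $\mathbb Ee^{-\lambda d_S(l)}=\theta(\lambda)^{|S|}$. The definition of $\lambda_*$ gives $\theta(\lambda_*)=\sqrt{\bar p}$, and so
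$$N\theta(\lambda_*)^{s_*}=1. \tag{8}$$

For part (a), we first record three properties of the network. We use them to show that every agent has very small activity at every QRE. Uniqueness then follows from (2).

Let $\lambda_0=\lambda(T_0)<\lambda_*$. By (8), there are constants $\eta,\alpha>0$ such that $s=\lfloor(1+\eta)s_*\rfloor$ satisfies $N\theta(\lambda_0)^s\ge N^{2\alpha}$.

**Lemma 5.** For each fixed $R>0$, the following hold whp.

(i) Every set of $s$ agents spans more than $Rs$ edges.

(ii) For all sets $S,E$ with $|S|=s$ and $|E|\le L^2$, we have $\sum_{l\notin E}e^{-\lambda_0d_S(l)}\ge N^{2\alpha}/4$.

(iii) For every $a\in[0,\lambda_*]^N$ with at most $L^5$ nonzero entries, every agent $v$ and every real $t$,
$$\#\{l\sim v:(Ga)_l\le t+\lambda_*+1\}\ge\tfrac p2\,\#\{l:(Ga)_l\le t\}-2L^7.$$

*Proof.* (i) The expected number of sets violating the claim is at most
$$N^s(s^2)^{Rs}\,\bar p^{\binom s2-Rs}=e^{-(\eta+o(1))sL}.$$

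(ii) Fix $S$. The terms with $l\notin S$ are independent, lie in $[0,1]$, and have total mean at least $\frac34N^{2\alpha}$. Their sum is at least $\frac38N^{2\alpha}$ except with probability $e^{-\Omega(N^{2\alpha})}$. Take a union bound over the $e^{O(L^2)}$ sets $S$. Removing $E$ lowers the sum by at most $L^2$.

(iii) We may assume $t\ge0$. Obtain $a'$ from $a$ by setting entry $v$ to zero and rounding the other entries down to multiples of $1/N$. Then $0\le(Ga)_l-(Ga')_l\le\lambda_*+1$. Put
$$Q=\operatorname{supp}(a')\cup\{v\},\qquad U=\{l\notin Q:(Ga')_l\le t\}.$$
The set $U$ contains all but at most $L^5+1$ of the agents with $(Ga)_l\le t$. Every member of $U$ has $(Ga)_l\le t+\lambda_*+1$. It therefore suffices to prove $d_U(v)\ge p|U|/2-L^7$.

In defining $U$, we may take $t$ to be a multiple of $1/N$ in $[0,\lambda_*L^5]$. This leaves $e^{O(L^6)}$ triples $(a',v,t)$. For a fixed triple, $U$ is independent of the edges between $v$ and $Q^c$. Given $U$, the degree $d_U(v)$ is thus binomial with mean $p|U|$. The required inequality is trivial if $p|U|\le2L^7$, and otherwise fails with probability at most $e^{-L^7/4}$. A union bound finishes the proof. ∎

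*Proof of Theorem 1(a).* We assume (2) and the conclusions of Lemma 5, for a constant $R$ chosen below. By Lemma 2, we need only treat $T_0\le T\le C_0L^2$. Then $L^{-3}\le\lambda\le\lambda_0$ and $K\le K_0:=1+e^{b/T_0}$. Let $w$ be any rescaled QRE. By Lemma 4(ii), $\|w\|_1\le C_1L$.

**Step 1: agents facing heavy interference carry substantial activity.** We show that
$$\sum_{l:\,h_l\ge\alpha L/2}w_l\ge\alpha L/2. \tag{9}$$
For a small constant $\zeta\in(0,\lambda_0)$, let $S=\{k:w_k\ge\zeta\}$, $z=w_{S^c}$ and $Z=\|z\|_1$. Since $\|z\|_2^2\le\zeta C_1L$, Lemma 4(i) applies with $t=\alpha L/2$ once $\zeta$ is small. Its exceptional set $E$ has size at most $C_2L$, where $C_2$ does not depend on $\zeta$. Fix $\zeta$ so that also $\zeta C_2\le\alpha/2$.

For $k\in S$, (6) gives $\zeta d_S(k)\le h_k\le\ln(K_0\lambda_0/\zeta)$. So the degrees inside $S$ are at most $R:=\zeta^{-1}\ln(K_0\lambda_0/\zeta)$. By Lemma 5(i), $|S|<s$. Choose $S'\supset S$ of size $s$. For $l\notin E$,
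$$pZ-\alpha L/2\le h_l\le\lambda_0d_{S'}(l)+pZ+\alpha L/2. \tag{10}$$
The upper bound, together with (6) and Lemma 5(ii), gives
$$C_1L\ge\sum_{l\notin E}w_l\ge\tfrac14L^{-3}e^{-pZ}N^{3\alpha/2}.$$
Hence $pZ\ge\alpha L$. The lower bound in (10) now gives $h_l\ge\alpha L/2$ for all $l\notin E$. Finally, $\sum_{l\notin E}w_l\ge Z-\zeta|E|\ge\alpha L/2$. This proves (9).

**Step 2: every agent faces heavy interference.** Write $w=a+z'$, where $a$ keeps the entries of $w$ that are at least $L^{-3}$. Then $a$ has at most $C_1L^4$ nonzero entries, and $\|z'\|_2^2\le C_1L^{-2}$. By Lemma 4(i) with $t=1$, all but $O(L^3)$ agents satisfy
$$\big|h_l-(Ga)_l-p\|z'\|_1\big|\le1.$$
Fix an agent $v$. Let $n(t)=\#\{l:h_l\le t\}$ and $n_v(t)=\#\{l\sim v:h_l\le t\}$. Apply Lemma 5(iii) at the level $t-p\|z'\|_1+1$. This gives, for all $t$,
$$n_v(t+\lambda_*+3)\ge\tfrac p2\,n(t)-3L^7.$$
By (6),
$$h_v\ge\lambda\sum_{l\sim v}e^{-h_l}=\lambda\int_0^\infty e^{-t}n_v(t)\,dt\ge\lambda e^{-\lambda_*-3}\int_{\alpha L/2}^\infty e^{-t}\big(\tfrac p2n(t)-3L^7\big)\,dt.$$
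The term $3L^7$ contributes $O(L^7N^{-\alpha/2})=o(1)$. For the main term, (6) and (9) give
$$\lambda\int_{\alpha L/2}^\infty e^{-t}n(t)\,dt\ge\sum_{l:\,h_l\ge\alpha L/2}\lambda e^{-h_l}\ge\frac{\alpha L}{2K_0}.$$
So $h_v\ge cL$ for a constant $c>0$. Consequently every QRE satisfies $\|x\|_\infty=O(N^{-c})$.

**Step 3: uniqueness.** Let $x,x^*$ be two QREs. Then $\|\hat x\|_1=O(L^3)$ and $\|\hat x\|_\infty=O(N^{-c})$. By (2), (3) and (4),
$$TJ=-\Delta^\top G\Delta\le2\Lambda\|\Delta\|_1\|\Delta\|_2\le O(L^2N^{-c/2})\,J.$$
Since $T\ge T_0$, this forces $J=0$, that is, $x=x^*$. Global convergence follows from Appendix A. ∎

*Proof of Theorem 1(b).* Now $\lambda>\lambda_*$. By (8), we can choose new constants $\eta\in(0,1)$ and $\alpha>0$ such that $\lambda'=(1-\eta)\lambda$ and $s=\lfloor(1-\eta)s_*\rfloor$ satisfy $N\theta(\lambda')^s\le N^{-2\alpha}$.

Let $X$ count the independent sets of size $s$. Then $\mathbb EX=\binom Ns\bar p^{\binom s2}=e^{(\eta+o(1))sL}$. We use the second-moment argument of Bollobás and Erdős (1976). Two uniformly random $s$-sets share $j$ elements with probability at most $(s^2/N)^j$, and $\bar p^{-s/2}\le N^{1-\eta}$. Therefore
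$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{j=2}^s\Big(\frac{s^2}N\Big)^j\bar p^{-\binom j2}\le\sum_{j\ge2}(s^2N^{-\eta})^j=o(1).$$

Call an independent $s$-set $S$ *good* if $\sum_{l\notin S}e^{-\lambda'd_S(l)}\le N^{-\alpha}$. This sum is independent of the edges inside $S$, and its mean is at most $N^{-2\alpha}$. By Markov's inequality, the expected number of independent $s$-sets that are not good is at most $N^{-\alpha}\mathbb EX$. So whp there are at least $\mathbb EX/2$ good sets.

For each good set, Lemma 3 applies with $\mu=O(N^{-\alpha})$ and gives an asymptotically stable QRE. These QREs are distinct, because $S=\{k:w_k\ge\lambda'\}$. ∎

## D Proof of Theorem 2

Let $S$ be the small community and put $\ell=\ln(N/m)\sim(1-\kappa)L$. Write $G=G^0-G^S$, where $G^0\sim G(N,p)$ and $G^S$ consists of the edges of $G^0$ inside $S$. We assume the conclusions of Lemma 1 for $G^0$. All estimates are uniform over the stated ranges of $T$.

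*Proof of (a).* In this range $\lambda=(1+o(1))/(2T)$, so
$$p\lambda m\le(1-\varepsilon/3)\ell. \tag{11}$$
For a QRE, put $M_{\rm in}=\|w_S\|_1$ and $M_{\rm out}=\|w_{S^c}\|_1$. We have $M_{\rm in}\le\lambda m=O(L)$. For $k\notin S$ we have $(G^0x_{S^c})_k\le(Gx)_k$, so $x_{S^c}$ satisfies (7) for the network $G^0$. Hence $M_{\rm out}=O(L)$. It follows that $\|w\|_1=O(L)$ and $\|w\|_2^2\le\lambda\|w\|_1=O(L^2/m)$.

We claim that $M_{\rm in}\le1/4$. This is immediate if $\lambda m\le1/4$, so suppose that $\lambda N>e^\ell/4$. Apply Lemma 4(i) for $G^0$, with $t=1$, to $w$ and to $w_{S^c}$. With $O(L^3)$ exceptions,
$$h_l\le p(M_{\rm in}+M_{\rm out})+1\quad(l\notin S),\qquad h_k\ge pM_{\rm out}-1\quad(k\in S).$$
By the first estimate, (6) and (11),
$$M_{\rm out}\ge\frac N2\,\lambda\,e^{-1-p\lambda m-pM_{\rm out}}\ge\frac1{8e}\,e^{\varepsilon\ell/3-pM_{\rm out}}.$$
Since $M_{\rm out}=O(L)$, this gives $pM_{\rm out}\ge\varepsilon\ell/4$. The second estimate then yields
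$$M_{\rm in}\le K\lambda m\,e^{1-\varepsilon\ell/4}+O(\lambda L^3)=o(1),$$
which proves the claim.

For two QREs, we therefore have $\|\hat x_S\|_1\le T/2$ and $\|\hat x\|_1=O(TL)$. By (2), (3) and (4),
$$TJ=-\Delta^\top G^0\Delta+\Delta^\top G^S\Delta\le2\Lambda\|\Delta\|_1\|\Delta\|_2+\|\Delta_S\|_1^2\le\big(O(L\sqrt T)+T/2\big)J.$$
Since $T/L^2\to\infty$, we get $J=0$. The QRE is unique, and Appendix A gives global convergence. ∎

*Proof of (b).* We construct one QRE concentrated on $S$ and one spread over all agents.

**The concentrated QRE.** Put $t=p\lambda m$. Since $\lambda\ge1/(2T)$, we have $t\ge(1+\varepsilon)\ell$. Choose $\eta\in(0,1)$ with $c:=(1-\eta)^2-(1+\varepsilon)^{-1}>0$. Whp, $d_S(l)\ge(1-\eta)pm$ for all $l\notin S$. The quantity in Lemma 3 then satisfies
$$\mu\le K\lambda Ne^{-(1-\eta)^2t}=\frac Kp\,t\,e^{\ell-(1-\eta)^2t}\le\frac Kp\,t\,e^{-ct}.$$
Both $\mu$ and $\lambda m\mu=t\mu/p$ tend to zero. Lemma 3 gives an asymptotically stable QRE with $M_{\rm out}=o(1)$.

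**The spread QRE.** Let $W'=G-p\mathbf 1\mathbf 1^\top$, so that $\|W'\|_2\le\omega:=7\sqrt N+m$. By Hoeffding's inequality, whp $\|W'\mathbf 1\|_\infty\le m+2\sqrt{NL}$.

Let $\bar w>0$ solve $\bar w=f(pN\bar w)$. By (6), $\lambda N\le N\bar we^{pN\bar w}\le K\lambda N$. Since $\lambda\le1$ and $\lambda N\to\infty$, we have $1\le N\bar w=O(L)$.

The function $\phi=\min\{f,2\bar w\}$ is nonincreasing. It is $2\bar w$-Lipschitz, because $|f'|\le f$. Brouwer's theorem gives $w\in[0,2\bar w]^N$ with $w=\phi(Gw)$. Put
$$\xi=w-\bar w\mathbf 1,\qquad g=Gw-pN\bar w\mathbf 1=G\xi+\bar wW'\mathbf 1.$$
Then $\xi_k=\phi(pN\bar w+g_k)-\phi(pN\bar w)$, so $\xi_k^2\le-2\bar w\,\xi_kg_k$. Summing and using $G\succeq-\omega I$, we get
$$\|\xi\|_2^2\le2\bar w\omega\|\xi\|_2^2+2\bar w^2\omega\sqrt N\,\|\xi\|_2.$$
As $\bar w\omega=o(1)$, this gives $\|\xi\|_2\le4\bar w^2\omega\sqrt N$. Therefore
$$\|g\|_\infty\le\sqrt N\|\xi\|_2+\bar w\|W'\mathbf 1\|_\infty=O(L^2\omega/N)+o(1)=o(1).$$
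So $f((Gw)_k)=(1+o(1))\bar w$ for every $k$. The cap in $\phi$ is inactive, and $w$ is a QRE with $M_{\rm out}\ge1/2$. In particular, it differs from the concentrated QRE. Finally, $P$ is symmetric and $P\succeq-2\bar w\omega I$, so this QRE is asymptotically stable. ∎

## E Proofs of Theorems 3 and 4

*Proof of Theorem 3.* (a) Split the agents into two fixed halves, whose sizes differ by at most one, and delete all edges inside each half. Whp every remaining degree is at least $N/5$. If $T\le N/200$, then $K=2$ and $\lambda N\ge100$. Apply Lemma 3 to either half, with $\eta=1/2$. We have
$$\mu\le2\lambda Ne^{-\lambda N/10}\le200e^{-10}<0.01.$$
The resulting QRE has $w$-mass at least $20$ on the chosen half and at most $0.01$ on the other. The two halves thus give two different QREs. Every criterion fails on this subgraph, so every deletion-closed criterion fails on $G$.

(b) If $G+4TI\succ0$, then (3) and (4) give $\dot V<0$ for $x\ne x^*$. This implies global convergence. Positive definiteness of a rational matrix is decidable in polynomial time. By Lemma 1, whp $G\succeq-7\sqrt N\,I$, so the condition holds for $T\ge2\sqrt N$.

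(c) Choose $\kappa\in(\tau,1/2)$. Given a planted clique instance, evaluate the criterion on its complement. In the planted case, the complement is the network of Theorem 2 with $p=1/2$, up to relabelling. Since $1\le T\le T^{SB}/2$, whp there are two QREs and the criterion fails. In the unplanted case, the complement has law $G(N,1/2)$. By Assumption 1, the criterion holds there with probability $o(1)$ as well. ∎

Theorem 4(a) follows from Lemmas 1 and 2. For part (b), we plant an oscillator.

Fix a rational $\kappa\in(\tau,1/2)$ and put $m=\lfloor N^\kappa\rfloor$, $\beta=64$ and $r=3\beta T/(2m)=o(1)$. Give each agent an independent uniform colour in $\mathbb Z_3$. Each pair of agents has three possible states: no edge, or an edge with one of the two role assignments. We use two laws on these states.

- The law $\nu_0=(\frac12,\frac14,\frac14)$ is that of Theorem 4.
- The law $\nu_1$ depends on the colours. Agents of equal colour are not joined. If $k$ has colour $c$ and $l$ has colour $c+1$, they are joined with probability $r$, and $k$ then has role $A$.

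The *planted model* uses $\nu_1$ for pairs inside a uniformly random set $S$ of size $m$, and $\nu_0$ for all other pairs. Pairs are independent given $S$ and the colours.

**Lemma 6.** In the planted model, whp there is a nonempty open set of initial conditions from which almost every trajectory fails to converge.

*Proof.* We find a forward-invariant region, locate the rest points inside it, and show that all of them are unstable.

**Step 1: the network.** Let $S_c$ be the agents of $S$ with colour $c$. Put $e_c=\mathbf 1_{S_c}/\sqrt{|S_c|}$ and $\Pi=\sum_ce_ce_{c+1}^\top$. By Chernoff bounds, whp $|S_c|=(1+o(1))m/3$ and
$$\sum_{l\in S}H_{kl}\le\tfrac32\beta T\quad(k\in S),\qquad\sum_{k\in S}H_{lk}\ge m/4\quad(l\notin S). \tag{12}$$

We also use the matrix Bernstein inequality (Tropp, 2015). For independent centred $m\times m$ matrices $Z_i$ of norm at most $R$, it states that
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|_2\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big),$$
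where $v=\max\{\|\sum_i\mathbb EZ_iZ_i^\top\|_2,\|\sum_i\mathbb EZ_i^\top Z_i\|_2\}$. Condition on $S$ and the colours, and apply this to the centred entries of the block $H_{SS}$. Here $R=2$ and $v\le4rm=O(T)$, and we take $t=T^{2/3}$. The conditional mean of $H_{SS}$ is $2r\sum_c\mathbf 1_{S_c}\mathbf 1_{S_{c+1}}^\top$. So whp, with $H_{SS}$ padded by zeros,
$$\|H_{SS}/T-\beta\Pi\|_2=o(1). \tag{13}$$

**Step 2: an invariant region.** Let
$$\Omega=\{y:\ y_k\ge-2\beta\text{ for }k\in S,\quad y_l\le-2L\text{ for }l\notin S\}.$$
On $\Omega$ we have $x_l\le N^{-2}$ for $l\notin S$. By (12),
$$\frac{(Hx)_k}T\le\frac32\beta+\frac2N<2\beta\quad(k\in S),\qquad\frac{(Hx)_l}T\ge\frac{\sigma(-2\beta)\,m}{4T}>2L\quad(l\notin S).$$
The last inequality holds because $m/T$ grows as a power of $N$. The vector field therefore points strictly inward on every face of $\Omega$, and $\Omega$ is forward invariant.

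**Step 3: the rest points.** Let $\psi=-\beta\sigma$, a decreasing Lipschitz function, and let $y_\circ$ be its unique fixed point. Since $64\,\sigma(-3)>3$, we have $y_\circ<-3$. Hence
$$\gamma:=\beta\sigma'(y_\circ)=|y_\circ|\,\big(1-\sigma(y_\circ)\big)>2.8.$$

Take any rest point in $\Omega$; the estimates below are uniform over these points. Let $\bar x_c$ be the mean of $x$ on $S_c$, and put $\bar y_c=-\beta\bar x_{c+1}$. The rest point equation and (13) give
$$\Big\|y_S-\sum_c\bar y_c\mathbf 1_{S_c}\Big\|_2=o(\sqrt m).$$
Since $\sigma$ is Lipschitz, $\bar x_c=\sigma(\bar y_c)+o(1)$. Thus $\bar y_c=\psi(\bar y_{c+1})+o(1)$, and iterating three times gives $\bar y_c=\psi^{\circ3}(\bar y_c)+o(1)$. The function $t-\psi^{\circ3}(t)$ has derivative at least $1$ and vanishes at $y_\circ$. So $\bar y_c=y_\circ+o(1)$, and
$$\|y_S-y_\circ\mathbf 1_S\|_2=o(\sqrt m). \tag{14}$$

**Step 4: instability.** The function $\sqrt{\sigma'}$ is Lipschitz, so (14) gives $\|D^{1/2}e_c-\sqrt{\sigma'(y_\circ)}\,e_c\|_2=o(1)$. Every entry of $P$ with an index outside $S$ is at most $1/(NT)$. These entries together have Frobenius norm at most $1/T$. With (13), we obtain
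$$\|P-\gamma\Pi\|_2=o(1).$$
The matrix $\Pi$ is normal, and its nonzero eigenvalues are the three cube roots of unity. By the Bauer–Fike theorem, every matrix on the segment from $\gamma\Pi$ to $P$ has its spectrum within $o(1)$ of that of $\gamma\Pi$. By continuity along this segment, $P$ has an eigenvalue $\gamma e^{2\pi i/3}+o(1)$. By (5), the Jacobian has an eigenvalue with real part $\gamma/2-1+o(1)>0$.

**Step 5: non-convergence.** We argue as in Panageas and Piliouras (2017). The time-one map of (QLD) is a diffeomorphism of $\mathbb R^N$. At each rest point in $\Omega$, its derivative has an eigenvalue of modulus greater than one. The centre-stable manifold theorem (Shub, 1987, Theorem III.7) then provides a neighbourhood of that rest point with the following property: the points whose forward orbits stay in it lie on a $C^1$ manifold of positive codimension.

The rest points in $\Omega$ form a compact set, so finitely many such neighbourhoods cover them. A convergent trajectory starting in $\Omega$ tends to one of these rest points. Its initial condition therefore lies in a countable union of preimages of these manifolds, which is a null set. Since $\Omega$ has nonempty interior, the lemma follows. ∎

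*Proof of Theorem 4(b).* Since $r\le1/2$, we have $\nu_1\le2\nu_0$ entrywise, so $2\nu_0-\nu_1$ is a probability law. Given a planted clique instance, draw the colours. Then, independently for each pair, sample from $\nu_1$ if the pair is an input edge, and from $2\nu_0-\nu_1$ otherwise. All probabilities are rational, so this takes polynomial time, up to total variation error $o(1)$.

An unplanted input produces the model of Theorem 4, and a planted input produces the planted model. By Lemma 6, the condition fails whp in the second case. By Assumption 1, it also fails whp in the first. ∎
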